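# Memoryless Output Feedback, Perfect Recall, and the Maximum Principle for a Class of Degenerate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controlled diffusion with Lipschitz coefficients on a finite time interval. The control set is compact and convex, with nonempty interior. Suppose that $d$ exactly observed outputs have known initial data, and that the control reaches them after $r$ differentiations, before any white noise does, through a known gain of full rank. If $rd\ge2$, then every control based on the whole output history can be approximated by smooth memoryless feedback $u=k(y(t),t)$. For systems whose output is random from the start and reveals a control-independent filtration, we deduce a constrained maximum principle for arbitrary Borel output feedback. For linear systems with one random output and a known initial state, the approximation holds if and only if the relative degree of the control is at least two and is less than that of the noise.

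## 1. Introduction

This paper studies controls of the form $u(t)=k(y(t),t)$, where $y(t)=g(x(t),t)$ is the output of a degenerate diffusion. Kushner [1] proved a maximum principle, with constraints on expectations, for controls measurable over prescribed σ-algebras. In his last section he treated output feedback with Lipschitz $k$. The linearized equation then contains the derivative of $k$, and the maximum condition is conditioned on $y(t)$. He reported that the method had resisted extension to discontinuous $k$.

The standard treatments of discontinuous feedback depend on white noise being in the right place. Fleming [2] uses a uniformly parabolic equation. Haussmann [3] uses a change of measure, for which the control must act in noisy directions. The partially observed maximum principle of Tang [4] uses nondegenerate observation noise. We treat the opposite situation, in which the control reaches an output before the noise does.

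Our main result, Theorem 2, is that the absence of memory then costs nothing. Its hypothesis is that $d$ outputs $w$ satisfy
$$w^{(r)}=h(x,t)+\Gamma(y,t)u,$$
with $\Gamma$ of rank $d$, with known initial data, and with $rd\ge2$. The unobserved term $h$ may be an unbounded diffusion, and the control set may be arbitrarily small. The conclusion is that smooth memoryless laws approximate every control with perfect recall. The control processes themselves converge, and not just their averages.

For example, let $\ddot w=u+z(t)$, where $z$ is a Wiener process, $|u|\le1$, and the initial state is known. A force $k(w,t)$ preserves area in the $(w,\dot w)$ plane. It can nevertheless imitate friction:
$$\inf_k E\int_0^T|k(w(t),t)+\tanh\dot w(t)|^2\,dt=0. \tag{1}$$
If $z$ is replaced by white noise, the infimum is positive.

Theorem 3 answers Kushner's question for these systems, provided the output is random from the start and reveals a fixed filtration. An optimal Borel feedback whose control process is adapted to that filtration satisfies the *open loop* maximum principle, conditioned on the whole past. No derivative of $k$ appears. Theorem 4 shows that the hypothesis of Theorem 2 is exact for linear systems with known initial state and one random output. It is also exact for several outputs, apart from one rank case which we leave open.

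Signalling through the plant goes back to Witsenhausen [5]. In discrete time, data can be hidden in the low order digits of an exactly observed control; see Bismut [6] and Sandell and Athans [7]. We borrow that idea. Here, however, the digits are continually disturbed by a diffusion, and for $r\ge2$ memoryless feedback cannot damp the disturbance. Periodic linear output gains have been studied for deterministic stabilization by Brockett [8] and by Moreau and Aeyels [9]. We know of no earlier theorem which identifies the closure of memoryless feedback with perfect recall for a diffusion.

The laws constructed below have enormous gains and need exact observation of $w$. They determine the infimum and the necessary conditions, and are not proposed as designs.

Section 2 formulates the problem. Section 3 quotes a result on matrix semigroups, which is applied to a linear error equation in Section 4. The approximation theorem is proved in Section 5 and the maximum principle in Section 6. Section 7 treats linear systems.

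## 2. Problem Formulation and Mathematical Background

**A Remark on Notation.** A prime denotes transpose, $\mathbf e_i$ is a coordinate vector, and $\operatorname{sat}(a)=\max(-1,\min(1,a))$. All σ-algebras are completed. The *jet* of a function at a point consists of its derivatives of orders $0,\dots,r-1$ there.

Let $z$ be a vector Wiener process for a filtration $\mathcal F_t$ satisfying the usual conditions. The system is
$$dx=f(x,u,t)\,dt+\sigma(x,t)\,dz,\qquad y=g(x,t),\qquad 0\le t\le T, \tag{2}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^m$. A *control* is a progressively measurable process with values in a set $U\subset\mathbb R^{n_1}$. Its state and output are written $x^u,y^u$.

**Assumptions.**

**(I-1)** $U$ is compact and convex, with nonempty interior. The initial state is given, $\mathcal F_0$ measurable and square integrable. The Borel functions $f,\sigma$ are uniformly Lipschitz in $(x,u)$ and bounded at $x=0$. The function $g$ is $C^2$ and uniformly Lipschitz in $x$.

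**(I-2)** Let $w$ denote the first $d$ components of $y$. There is an integer $r\ge1$, with $rd\ge2$, such that for every control $w^{(r-1)}$ exists and is absolutely continuous, and
$$w^{(r)}=h(x,t)+\Gamma(y,t)u. \tag{3}$$
Here $h$ and $\Gamma$ are $C^2$, and $\Gamma$ has rank $d$ everywhere. The jet of $w$ at $0$, and the values $h(x(0),0)$ and $\Gamma(y(0),0)$, are nonrandom and do not depend on the control.

The next assumption is needed only for continuous families of controls.

**(I-3)** For some constant control $a_0\in\operatorname{int}U$, there are arbitrarily small $t>0$ at which the law of $y(t)$ has no atoms.

When (I-3) is not assumed, $a_0$ is any fixed interior point of $U$. Put $\Gamma^+=\Gamma'(\Gamma\Gamma')^{-1}$ and $\|u-v\|=E\int_0^T|u-v|\,dt$. Since $U$ is bounded, the usual estimates give
$$E\sup_t|x^u(t)-x^v(t)|^2\le C\|u-v\|. \tag{4}$$
Let $\Omega_R$ be the event that the supremum norm and the $2/5$-Hölder seminorm of $x$ are both at most $R$. By localization and Kolmogorov's criterion,
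$$P(\Omega_R)\to1\quad\text{as }R\to\infty,\ \text{uniformly over all controls}. \tag{5}$$

**The Problem.** We compare the following classes.

- $\mathcal M$ consists of the controls generated by laws $u=k(y,t)$, where $k$ takes values in $U$ and is $C^\infty$ with bounded derivatives.
- $\mathcal S$ consists of the controls which are constant on the intervals $[t_j,t_{j+1})$ of a finite nonrandom partition, with $u(t_j)$ measurable over $\mathcal Y^u_{t_j}=\sigma(y^u(s),\,s\le t_j)$.
- $\mathcal R$, the class of controls with *perfect recall*, is the closure of $\mathcal S$.

Sampling a smooth law and using Gronwall's inequality shows that $\mathcal M\subset\mathcal R$. The question is whether $\mathcal M$ is dense in $\mathcal R$.

## 3. A Semigroup Result of San Martin and Tonelli

By [10], a proper subsemigroup with interior points of a connected noncompact semisimple Lie group with finite center has, on some flag manifold, an invariant control set inside an open Bruhat cell. See also [11, Section 2], where this is used to prove controllability. We need the following special case.

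**Theorem 1** ([10]). *Let $G$ be $SL(r,\mathbb R)$, $r\ge2$, or the symplectic group of $\mathbb R^r$, $r$ even. Let $S\ne G$ be a subsemigroup with nonempty interior. Then for some $\nu$, with $1\le\nu\le r-1$ (resp. $1\le\nu\le r/2$), the manifold of $\nu$-planes (resp. isotropic $\nu$-planes) contains a compact $S$-invariant set $\mathcal C$ with nonempty interior, all of whose members are complementary to one fixed $(r-\nu)$-plane $L$.*

## 4. The Linear Error Equation

We will have to keep $w$ very close to a prescribed curve, using only the current error $e$. For $r\ge2$, the equation
$$e^{(r)}=K(t)e+\mu \tag{6}$$
preserves volume, so no gain makes it asymptotically stable. It can, however, be made neutral.

**Lemma 1.** *For every $r\ge2$ there is a periodic, piecewise constant function $K(t)=\pm1$ such that, for every constant $\mu$, all solutions of (6) have the period of $K$.*

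**Proof.** With $\mu=0$ and $K=\pm1$, the jet of $e$ evolves by the matrix $A_\pm=N\pm M$. Here $N$ is the upper shift, and $M$ has a single $1$, in its lower left corner. Let $S$ be the semigroup generated by the matrices $e^{tA_\pm}$, $t>0$.

1°. We identify the Lie algebra $\mathfrak g$ generated by $A_\pm$; such computations go back to Brockett [12]. The eigenvalues of $A_+$ are the $r$th roots of unity $\zeta$, with eigenvectors $v_\zeta=(1,\zeta,\dots,\zeta^{r-1})'$. Since $Mv_\zeta=r^{-1}\sum_\omega\omega v_\omega$, every entry of $M$ in this basis is nonzero.

The operator $\operatorname{ad}A_+$ multiplies the $(\omega,\zeta)$ entry by $\omega-\zeta$, and the components of $M$ in its eigenspaces belong to $\mathfrak g_{\mathbb C}$. A nonzero difference $\omega-\zeta$ determines $(\omega,\zeta)$ up to replacement by $(-\zeta,-\omega)$.

If $r$ is odd, the nonzero differences are therefore distinct. Then $\mathfrak g_{\mathbb C}$ contains all off-diagonal matrix units, and $\mathfrak g=\mathfrak{sl}(r,\mathbb R)$.

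If $r$ is even, both flows preserve the symplectic form $\sum_{l<r}(-1)^le^{(l)}\tilde e^{(r-1-l)}$. There are $r^2/2$ distinct nonzero differences, which is the number of roots of the symplectic algebra. So $\mathfrak g_{\mathbb C}$ contains every root space, and $\mathfrak g$ is the symplectic algebra.

In either case $S$ has nonempty interior in the corresponding group $G$, by the accessibility theorem [13].

2°. Suppose that $S\ne G$, and take $\nu,\mathcal C,L$ from Theorem 1. The matrix $A=N+(-1)^\nu M$ has the nonreal eigenvalues $e^{\pm i\pi\nu/r}$. Let $\Pi$ be their real invariant plane. Exactly $\nu-1$ eigenvalues have larger real part; let $Q$ be their real invariant space. All the others have smaller real part. In the symplectic case $Q\oplus\ell$ is isotropic for every line $\ell\subset\Pi$, since two eigenvectors pair to zero unless their eigenvalues sum to zero.

The dominant invariant space of $A$ on $\bigwedge^\nu\mathbb R^r$ is $(\bigwedge^{\nu-1}Q)\wedge\Pi$. The planes whose Plücker vectors have no component in this space form a proper analytic subset of the manifold in Theorem 1. Choose $V\in\mathcal C$ outside this subset.

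The flow on $\Pi$ rotates, so $e^{tA}V$ accumulates at every plane $Q\oplus\ell$ as $t\to\infty$. All these planes therefore belong to $\mathcal C$. But $L$ contains a nonzero vector of the $(\nu+1)$-dimensional space $Q\oplus\Pi$, and this vector lies in some $Q\oplus\ell$. This is a contradiction. Hence $S=G$.

3°. Now take $\mu=1$. The transition maps of (6) form a semigroup $\tilde S$ of affine maps, whose linear parts fill $G$.

Write $-I=\sum_i g_i$, a finite sum with $g_i\in G$. For even $r$, one term suffices. For odd $r$, use all diagonal sign matrices of determinant one other than $I$. Choose $\tilde g_i,\check g_i\in\tilde S$ with linear parts $g_i,g_i^{-1}$. Then $\tilde g_i\check g_i$ is a translation, by $c_i$ say. Consequently the translation $T_c$ by $c=\sum_i c_i$ belongs to $\tilde S$.

The map $\tilde g_iT_c\check g_i$ is the translation by $c_i+g_ic$. The product of these maps over $i$ is the identity. Repeat the corresponding gain periodically. Other values of $\mu$ follow by linearity. Q.E.D.

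For $r\ge2$, let $F(t)$ be the fundamental matrix of (6), regarded as a linear system for $(e,\dots,e^{(r-1)},\mu)$ with $\dot\mu=0$. By Lemma 1, both $F$ and $F^{-1}$ are bounded. For $r=1$ we put $K\equiv-1$.

## 5. The Approximation Theorem

We first reduce to controls which depend regularly on finitely many observations. A *rule* consists of times $0<T_1<\dots<T_q\le T$, a delay $\tau_0>0$, and a Lipschitz function $\Psi(t,y_1,\dots,y_q)$ with values in a compact convex subset of $\operatorname{int}U$. We require that $\Psi=a_0$ for $t\le\tau_0$, and that $\Psi(t,\cdot)$ depend only on the $y_l$ with $T_l\le t-\tau_0$. For a control $v$, put
$$\Psi[v](t)=\Psi(t,y^v(T_1),\dots,y^v(T_q)).$$

**Lemma 2.** *Assume (I-1). Each rule has a unique control $u_\Psi$ with $u_\Psi=\Psi[u_\Psi]$. If $\|v_i-\Psi[v_i]\|\to0$, then $v_i\to u_\Psi$. Every member of $\mathcal R$ is a limit of controls $u_\Psi$.*

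**Proof.** The first two assertions follow from (4), by induction over intervals of length $\tau_0$.

Let $u\in\mathcal S$, so that $u=\psi_j(y|_{[0,t_j]})$ on $[t_j,t_{j+1})$ with $\psi_j$ Borel. Work backward from the last interval. Approximate $\psi_j$, in $L^1$ of the law of $y|_{[0,t_j]}$, by a $U$-valued Lipschitz function of finitely many samples. That law is unaffected by the replacement. The later functions are already Lipschitz, so by (4) the whole control changes arbitrarily little. We obtain a function $\Psi_0(t,\cdot)$ which is Lipschitz in the samples and piecewise constant in $t$. Put $\Psi_0=a_0$ for $t<0$.

Now postpone each sampling time by $\epsilon$, and use
$$\Psi(t,\cdot)=\epsilon a_0+\frac{1-\epsilon}{\epsilon}\int_{t-3\epsilon}^{t-2\epsilon}\Psi_0(s,\cdot)\,ds .$$
This is a rule with delay $\epsilon$. By (4), (5) and induction on $j$, its control converges to that of $\Psi_0$ as $\epsilon\to0$. Q.E.D.

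**Theorem 2.** *Assume (I-1) and (I-2).*

*(a) $\mathcal M$ is dense in $\mathcal R$.*

*(b) Assume also (I-3). Then every continuous map from a finite dimensional simplex into $\mathcal R$ is a uniform limit of continuous maps into $\mathcal M$.*

In particular, a cost $E[\int_0^T\ell(x,u,t)\,dt+\ell_T(x(T))]$, with continuous integrands of at most quadratic growth, has the same infimum over $\mathcal M$ as over $\mathcal R$.

**Proof.** At each point of a fine time grid, one bit of information will be written into $w$. Each word of bits has its own reference curve, and the gain of Lemma 1 holds $w$ in a thin tube about that curve. The current output then identifies the word. The bits also track $h+\Gamma u$, which is why little extra control is needed.

Fix a rule $\Psi$. Choose first $R$ large, then $\tau=T/J$ small, and finally $\epsilon$ small. Put
$$t_j=j\tau,\qquad \eta=\tau^{1/3},\qquad \kappa=\tau^{1/4},\qquad s_j=\epsilon^{J-j}.$$
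Constants $C$ may depend on the system, on $\Psi$ and on $R$, but not on $\tau$ or $\epsilon$. The symbol $o(1)$ refers to $\epsilon\to0$ with $R,\tau$ fixed. Let $R_1$ bound $|g(x,t)|$ for $|x|\le R$.

1°. *The record.* Let $i(j)$ run cyclically through $1,\dots,d+m$. To each word $\alpha\in\{-1,1\}^j$, $0\le j\le J$, attach an estimate $\bar\chi_\alpha=(c_\alpha,\bar y_\alpha)\in\mathbb R^d\times\mathbb R^m$ by delta modulation:
$$\bar\chi_\emptyset=\big(h(x(0),0)+\Gamma(y(0),0)a_0,\ 0\big),\qquad \bar\chi_{\alpha\beta}=\bar\chi_\alpha+\eta\beta\,\mathbf e_{i(j)}\quad(\beta=\pm1).$$
Attach also the control value
$$a_\alpha=\Psi(t_j,\bar y_{\alpha_1},\dots,\bar y_{\alpha_q}),$$
where $\alpha_l$ is the initial segment of $\alpha$ of length $\min(j,\lceil T_l/\tau\rceil)$. We call $(a_\alpha)$ the *table*. When $\alpha$ is extended by one bit, only sample arguments with $T_l>t_j$ change, and $\Psi$ ignores these up to time $t_j+\tau_0$. Thus
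$$|a_{\alpha\beta}-a_\alpha|\le C\tau. \tag{7}$$

Let $\theta_j\in[0,\eta]$ be thresholds, to be chosen in 4°. Along any trajectory put
$$\chi_\alpha(t)=\big(h(x(t),t)+\Gamma(y(t),t)a_\alpha,\ y(t)\big).$$
Define the *record* $\alpha(j)$ of the trajectory by $\alpha(0)=\emptyset$ and
$$D_j=\big[\chi_{\alpha(j)}(t_j)-\bar\chi_{\alpha(j)}\big]_{i(j)},\qquad \beta_j=\operatorname{sign}(D_j-\theta_j),\qquad \alpha(j+1)=\alpha(j)\beta_j,$$
with $\operatorname{sign}0=1$. The word $\alpha(j+1)$ is $\mathcal F_{t_j}$ measurable.

On $\Omega_R$, the quantity $\chi_{\alpha(j)}(t)$ varies by at most $C\tau^{2/5}\le\eta/2$ when $j$ and $t/\tau$ vary by at most $d+m$. Also, $\beta_j$ is the sign of $D_j$ whenever $|D_j|>\eta$. Hence
$$|D_{j+d+m}|\le\max(|D_j|-\eta/2,\ 5\eta/2).$$
The first $d$ components of the estimate start without error. The initial error of the others is removed within time $C\tau/\eta\le\sqrt\tau$. Define
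$$\mu_j(t)=h(x(t),t)+\Gamma(y(t),t)a_{\alpha(j+1)}-c_{\alpha(j+1)},\qquad t_j\le t\le t_{j+1}.$$
We conclude that, on $\Omega_R$,
$$|\mu_j(t)|\le C\eta\ \text{ for all } j,\qquad |y(t_j)-\bar y_{\alpha(j)}|\le C\eta\ \text{ if }t_j\ge\sqrt\tau. \tag{8}$$

2°. *The reference curves.* Let $n_j\in\mathbb R^d$ be $\mathbf e_{i(j)}$ if $i(j)\le d$, and $\mathbf e_1$ otherwise. Give $\phi_\emptyset$ the jet of $w$ at $0$. For $\alpha$ of length $j$, let $\phi_{\alpha\beta}$ be the polynomial on $[t_j,t_{j+1}]$ which has the jet of $\phi_\alpha$ at $t_j$ and satisfies
$$\phi_{\alpha\beta}^{(r)}=c_{\alpha\beta}+b_{\alpha\beta},\qquad |b_{\alpha\beta}-\kappa\beta n_j|\le\eta .$$
Since $4\eta\le\kappa$, the two extensions of one word satisfy
$$|\phi_{\alpha,+1}(t)-\phi_{\alpha,-1}(t)|\ge\kappa(t-t_j)^r/r!\,. \tag{9}$$

Choose the constants $b$ successively in $j$, as follows. Two curves of the same generation, with constants $b,\tilde b$, meet at a time $t>t_j$ exactly when $b-\tilde b=\Theta(t)$, for a smooth function $\Theta$ independent of $b,\tilde b$. By Sard's theorem we can arrange, for every pair, that $b-\tilde b$ is a regular value of $\Theta$ different from $\Theta(t_{j+1})$.

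Distinct words of length $j+1$ then have distinct positions at $t_{j+1}$. If $d\ge2$, their curves do not meet in $(t_j,t_{j+1}]$. If $d=1$, they meet there only transversally, at finitely many *crossing times* in $(t_j,t_{j+1})$. The curves do not depend on $\epsilon$, the thresholds, or the table.

3°. *The feedback.* Fix $j$, and write $s=s_j$ and $i=i(j)$. All regions below are restricted to $|y|\le R_1$.

The *writing period* is $[t_j,t_j+s)$. Take disjoint closed balls, independent of $\epsilon$, about the points $\phi_\alpha(t_j)$, where $\alpha$ has length $j$. When $w$ is in the ball of $\alpha$, put $k=a_\alpha$ until time $t_j+\sqrt\epsilon\,s$, and afterwards put
$$k=a_\alpha+\kappa\,\Gamma^+(y,t)\,n_j\operatorname{sat}\big(Z/(\epsilon s)^r\big). \tag{10}$$
If $i>d$, then $Z=y_{i-d}-(\bar\chi_\alpha)_i-\theta_j$. If $i\le d$, then $Z=w_i-\psi(t)$, where $\psi$ has the jet of $(\phi_\alpha)_i$ at $t_j$ and $\psi^{(r)}=(\bar\chi_\alpha)_i+\theta_j$.

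The *holding period* is $[t_j+s,t_{j+1})$. The times within $s^{3/2}$ of a crossing time are *pauses*, during which $k\equiv a_0$. At other times, for each word $\gamma$ of length $j+1$, put
$$k=a_\gamma+\Gamma^+(y,t)\big[b_\gamma+s^{-r}K(t/s)(w-\phi_\gamma(t))\big] \tag{11}$$
on the tube $|w-\phi_\gamma(t)|\le\kappa s^r/(3\,r!)$.

For small $\epsilon$, these tubes are at least $\kappa s^r/(3\,r!)$ apart outside the pauses. For the two extensions of one word, this follows from (9). Any other two curves are apart by a fixed positive distance if $d\ge2$, and by a fixed multiple of $s^{3/2}$ if $d=1$. In the latter case $r\ge2$, so $s^{3/2}$ is much larger than $s^r$.

The corrections to the table in (10) and (11) are at most $C\kappa$, so the values lie in $U$. Extend $k$ by convex interpolation to $a_0$, using Lipschitz cutoff functions supported in slightly larger disjoint regions. The resulting law takes values in $U$, is uniformly Lipschitz in $y$, is piecewise continuous in $t$ uniformly in $y$, and depends affinely on the table. Let $v$ be the control which it generates.

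4°. *The exceptional events.* Under $v$, the law of $D_j$ does not depend on $\theta_j,\theta_{j+1},\dots$. Since
$$\int_0^\eta P(|D_j-\theta|\le\tau^2)\,d\theta\le2\tau^2,$$
the thresholds can be chosen successively so that
$$|D_j-\theta_j|>\tau^2\quad\text{for all }j, \tag{12}$$
except with probability $2J\tau^2/\eta=2T\tau^{2/3}$.

For $r\ge2$, let $\varphi$ be the last column of $F^{-1}$, and put
$$I_j(t)=\int_{t_j+s_j}^t\varphi(\rho/s_j)\otimes d\mu_j(\rho).$$
The process $\mu_j$ is an Itô process whose coefficients are bounded by $C$ until $|x|$ exceeds $R$. The integrand is bounded and nonrandom. By the eighth moment maximal inequality,
$$P\big(\Omega_R,\ \sup_t|I_j(t)|>\eta\big)\le C\tau^4/\eta^8=C\tau^{4/3}.$$

Let $\Omega_*$ be the part of $\Omega_R$ on which (12) holds and, if $r\ge2$, all $|I_j|\le\eta$. Uniformly in $\epsilon$,
$$P(\Omega_*^c)\le P(\Omega_R^c)+C\tau^{1/3}. \tag{13}$$

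5°. *The output follows its own record.* We work on $\Omega_*$. The $o(1)$ terms below are uniform there, and uniform in the thresholds. We prove by induction that
$$|(w-\phi_{\alpha(j)})^{(l)}(t_j)|\le(\epsilon s_j)^{r-l},\qquad 0\le l<r. \tag{14}$$
This holds for $j=0$. Assume it for $j$, and write $\alpha=\alpha(j)$, $\beta=\beta_j$, $s=s_j$.

During the writing period, $w$ stays in the ball of $\alpha$, and $\chi_\alpha(t)=\chi_\alpha(t_j)+o(1)$. We claim that the saturation in (10) equals $\beta$ throughout its use. If $i(j)>d$, this follows from (12), since $Z=D_j-\theta_j+o(1)$.

If $i(j)\le d$, then $\beta Z^{(r)}\ge\tau^2/2$ until time $t_j+\sqrt\epsilon\,s$. At that time, Taylor's formula and (14) give
$$\beta Z^{(l)}\ge\Big(\frac{\tau^2}{2\,r!}-o(1)\Big)(\sqrt\epsilon\,s)^{r-l}>0,\qquad 0\le l<r .$$
In particular $\beta Z>(\epsilon s)^r$. As long as this last inequality holds, (10) gives $\beta Z^{(r)}\ge\kappa$, and all the $\beta Z^{(l)}$ increase. So the inequality persists, and the claim follows.

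Put $e=w-\phi_{\alpha\beta}$, and define $\xi=(\xi_0,\dots,\xi_r)$ by
$$\xi_l=s^{l-r}e^{(l)}\quad(l<r),\qquad \xi_r=\mu_j .$$
While (10) is in use,
$$e^{(r)}=\mu_j+\Gamma(a_\alpha-a_{\alpha\beta})+\kappa\beta n_j-b_{\alpha\beta},$$
which is at most $C\eta$ in norm by (7) and (8). During the first $\sqrt\epsilon\,s$ units of time there is an additional error of size $\kappa$. With (14), this gives
$$|\xi(t_j+s)|\le C\eta+o(1).$$

Next consider the holding period, up to the first time at which $|\xi|=\kappa/(3\,r!)$. Until then $w$ is in the tube of $\alpha\beta$. By (3) and (11),
$$s\dot\xi_l=\xi_{l+1}\quad(l<r-1),\qquad s\dot\xi_{r-1}=K(t/s)\xi_0+\xi_r+\pi(t),\qquad d\xi_r=d\mu_j .$$
Here $|\pi|\le C$, and $\pi$ vanishes outside the pauses. Thus $s^{-1}\int|\pi|\,dt=o(1)$. For $r\ge2$, variation of constants in each of the $d$ components yields
$$\xi(t)=F(t/s)\Big[F\big((t_j+s)/s\big)^{-1}\xi(t_j+s)+I_j(t)+o(1)\Big].$$
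Hence $|\xi(t)|\le C\eta+o(1)$. For $r=1$ there are no pauses, and $s\dot\xi_0=-\xi_0+\mu_j$ gives the same bound.

Since $\eta/\kappa=\tau^{1/12}$, this bound is less than $\kappa/(3\,r!)$. So $w$ never leaves its tube, and $|\xi(t_{j+1})|\le1$. As $s_j=\epsilon s_{j+1}$, this proves (14) for $j+1$.

6°. *Proof of (a).* On $\Omega_*$ and outside the pauses, 5° gives $|v(t)-a_{\alpha(j)}|\le C\kappa$ on $[t_j,t_{j+1})$. By (8), $|a_{\alpha(j)}-\Psi[v](t)|\le C\eta$ there. Therefore
$$\|v-\Psi[v]\|\le C\kappa+o(1)+T\operatorname{diam}(U)\,P(\Omega_*^c).$$
By (5) and (13), this is arbitrarily small when $R,\tau,\epsilon$ are chosen in that order. Lemma 2 then makes $v$ arbitrarily close to $u_\Psi$.

Finally, extend $k$ by $a_0$ outside $[0,T]$ and mollify it in $(y,t)$. The mollified laws $\tilde k$ take values in $U$, keep the Lipschitz constant of $k$ in $y$, and satisfy $\int_0^T\sup_y|\tilde k-k|^2\,dt\to0$. Their controls belong to $\mathcal M$ and converge to $v$ by Gronwall's inequality. With Lemma 2, this proves (a).

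7°. *Proof of (b).* Let $\lambda\mapsto u^\lambda$ be continuous on the simplex $\Lambda$, and let $\delta>0$. Triangulate $\Lambda$, with vertices $\lambda_1,\dots,\lambda_L$ and barycentric coordinates $\pi_l(\lambda)$. Take the triangulation so fine that $\|u^\lambda-u^{\lambda_l}\|<\delta$ whenever $\pi_l(\lambda)>0$. Choose rules $\Psi^l$, with a common delay $\tau_0$, whose controls are within $\delta$ of the $u^{\lambda_l}$.

Carry out 1°–5° for these rules simultaneously, choosing the thresholds in 4° for the sum of the $L$ probabilities. The $L$ feedback laws then differ only in their tables $(a^l_\alpha)$. We can arrange that their controls $v^l$ and events $\Omega_*^l$ satisfy
$$\|v^l-u^{\lambda_l}\|<2\delta,\qquad \sum_lP\big((\Omega^l_*)^c\big)<\delta .$$

Take $t_*<\tau_0$ as in (I-3), and let $j_*=\lceil t_*/\tau\rceil$. All the tables equal $a_0$ on words of length at most $j_*$. So the $L$ trajectories agree up to $t_{j_*}$ and have the same record $\alpha(j_*)$. By (8), $|y(t_*)-\bar y_{\alpha(j_*)}|\le C\eta$ on $\Omega^1_*$. As the construction is refined, $y(t_*)$ converges in probability to the output of the constant control $a_0$, whose law has no atoms. We can therefore also arrange that
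$$\max_\alpha P(\alpha(j_*)=\alpha)<\delta/L .$$

Divide $[0,1]$ into $2^{j_*}$ equal intervals $\Delta_\alpha$, one for each word of length $j_*$. Divide it also into consecutive intervals $\Delta^l(\lambda)$ of lengths $\pi_l(\lambda)$. For a word $\gamma$ extending $\alpha$, put
$$a_\gamma(\lambda)=2^{j_*}\sum_l|\Delta_\alpha\cap\Delta^l(\lambda)|\;a^l_\gamma ,$$
and use $a_0$ for shorter words. This table gives a control $v_\lambda$ which is continuous in $\lambda$.

For all but at most $L$ words $\alpha$, the interval $\Delta_\alpha$ lies in a single $\Delta^l(\lambda)$, and then $\pi_l(\lambda)>0$. The trajectory of $v^l$ solves the closed loop equation for the new table as long as the two laws agree along it. By 5°, they agree up to time $T$ on $\Omega_*^l\cap\{\alpha(j_*)=\alpha\}$. Pathwise uniqueness up to a stopping time gives $v_\lambda=v^l$ on that event. At most $1+\dim\Lambda$ of the $\pi_l(\lambda)$ are positive, so
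$$\|v_\lambda-u^\lambda\|\le3\delta(1+\dim\Lambda)+2\delta\,T\operatorname{diam}U .$$
The mollification in 6° is uniform and continuous in $\lambda$, because the law is affine in the table. Q.E.D.

## 6. The Maximum Principle

We add two assumptions.

**(I-4)** There is a continuous adapted process, not depending on the control, whose filtration $\mathcal B_t$ satisfies $\mathcal B_t\subset\mathcal Y_t^u$ for all $t$ and all $u\in\mathcal S$.

**(I-5)** The initial state is nonrandom, and $f,\sigma$ are continuously differentiable in $x$.

For a linear system, (I-4) holds with the output of the uncontrolled system. It also holds when $h=h_0(w,\dots,w^{(r-1)},t)+\zeta(t)$ for an uncontrolled diffusion $\zeta$, since (3) then determines $\zeta$ from $w$ and $u$. In both cases, unobserved state components may be added to carry running costs.

Under (I-4), *every $\mathcal B_t$ adapted control belongs to $\mathcal R$.* It suffices to show that an adapted step control $u$ is in $\mathcal S$. Suppose that its values before $t_j$ have the required measurability. Continued by $a_0$ from $t_j$ on, it is a member of $\mathcal S$ with the same output up to $t_j$. Hence $\mathcal B_{t_j}\subset\mathcal Y^u_{t_j}$, and $u(t_j)$ has the required measurability as well.

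As in [1], the cost and constraints are
$$\varphi_i(u)=E\,q_i\big(x(\bar t_i),Ex(\bar t_i)\big),\qquad 0\le i\le N_2,$$
where $0<\bar t_i\le T$, and the $q_i$ are $C^1$ with derivatives of at most linear growth. The cost is $\varphi_0$. A control is *feasible* if $\varphi_i\le0$ for $1\le i\le N_1$ and $\varphi_i=0$ for $N_1<i\le N_2$.

Given a control $\hat u$ with state $\hat x$, let $\Phi(t,s)$ solve the open loop linearized equation
$$d\Phi=f_x(\hat x,\hat u,t)\Phi\,dt+\sum_l\sigma_{l,x}(\hat x,t)\Phi\,dz_l,\qquad\Phi(s,s)=I,$$
where the $\sigma_l$ are the columns of $\sigma$. Write $\hat q_{i,x},\hat q_{i,e}$ for the gradients of $q_i$ in its two arguments, evaluated along $\hat x$.

**Theorem 3.** *Assume (I-1)–(I-5). Let $\hat u$ be a feasible $\mathcal B_t$ adapted control whose cost is no greater than that of any feasible member of $\mathcal M$. Then there are multipliers $\psi_0,\dots,\psi_{N_2}$, not all zero, with $\psi_i\le0$ for $i\le N_1$ and $\psi_i=0$ for the inactive inequality constraints, such that the following holds. Put*
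$$p(t)=\sum_{i:\ \bar t_i>t}\psi_i\,\Phi(\bar t_i,t)'\,[\hat q_{i,x}+E\hat q_{i,e}].$$
*For almost every $t$, and every $\mathcal B_t$ measurable $U$-valued random variable $a$,*
$$E\big\{p(t)'[f(\hat x(t),a,t)-f(\hat x(t),\hat u(t),t)]\ \big|\ \mathcal B_t\big\}\le0\quad\text{w.p.1.} \tag{15}$$

In particular, let $\hat u(t)=\hat k(g(\hat x(t),t),t)$ be $\mathcal B_t$ adapted and optimal in any class of Borel feedback controls which contains $\mathcal M$. Then (15) holds. Neither regularity of $\hat k$ nor uniqueness for its closed loop equation is required.

**Proof.** We use Kushner's expansion [1, Theorem 2 and its proof]. His assumption (I-3) holds here because $U$ is convex and $\mathcal B_t$ is left continuous. Consider the convex cone generated by the processes
$$1_{\{t\ge s\}}\,\Phi(t,s)[f(\hat x(s),a,s)-f(\hat x(s),\hat u(s),s)],$$
where $s$ lies outside a fixed null set and $a$ is $\mathcal B_s$ measurable with values in $U$. For finitely many members $\delta x^l$ of this cone, he constructs $\mathcal B_t$ adapted controls $u_{\epsilon,\lambda}$, continuous in $\lambda$ on the simplex, whose states satisfy
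$$x_{\epsilon,\lambda}(t)=\hat x(t)+\epsilon\sum_l\lambda_l\,\delta x^l(t)+o(\epsilon) \tag{16}$$
in $L^2$, for each $t$ and uniformly in $\lambda$.

These controls lie in $\mathcal R$. By Theorem 2(b), there are controls $v_{\epsilon,\lambda}\in\mathcal M$, continuous in $\lambda$, within $\epsilon^3$ of them. By (4), their states also satisfy (16).

The rest is a separation argument of Neustadt's type [14]. Drop the inactive constraints, which remain satisfied for small $\epsilon$. The $\varphi_i$ are continuously differentiable functions of $x(\bar t_i)\in L^2$. Let $\mathcal K$ be the image of the cone under their differential, and let
$$\mathcal D=\{c:\ c_i<0\ (i\le N_1),\ c_i=0\ (i>N_1)\}.$$

Suppose that $\mathcal K-\mathcal D$ is the whole space. Then $\mathcal K$ contains points whose coordinates $i\le N_1$ are negative, and whose remaining coordinates are the vertices of a simplex with $0$ in its interior. Apply (16) to the corresponding $\delta x^l$. For small $\epsilon$, Brouwer's theorem gives a $\lambda$ for which $v_{\epsilon,\lambda}$ satisfies the equality constraints exactly. This member of $\mathcal M$ is feasible and costs less than $\hat u$, a contradiction.

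So the convex cone $\mathcal K-\mathcal D$ lies in a half space $\{\psi'c\le0\}$, with $\psi\ne0$. This gives the signs of the $\psi_i$, and gives (15) with an unconditional expectation. Replacing $a$ by $\hat u(t)$ off an arbitrary set in $\mathcal B_t$ gives (15) itself. Q.E.D.

## 7. Sharpness for Linear Systems

Let $U$ be as in (I-1), let $x(0)$ be nonrandom, and let
$$dx=(Ax+Bu)\,dt+\Sigma\,dz,\qquad y=Hx .$$
Put $V_l=\operatorname{Im}[H\Sigma,HA\Sigma,\dots,HA^l\Sigma]$. Assume that some $V_l\ne0$, so that the output is random. The condition that the control never precedes the noise is
$$\operatorname{Im}HA^lB\subset V_l\quad\text{for all }l\ge0. \tag{17}$$
Let $\varrho=\operatorname{rank}[HB,H\Sigma]-\operatorname{rank}H\Sigma$.

**Theorem 4.** *For the linear system just described:*

*(a) If (17) fails and $\varrho\ne1$, then $\mathcal M$ is dense in $\mathcal R$.*

*(b) If (17) holds, then for every $u$ in the closure of $\mathcal M$, $u(t)$ is a function of $y^u(t)$ for almost every $t$. In this case $\mathcal M$ is not dense in $\mathcal R$.*

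*(c) If $m=1$ and $\varrho=1$, then $\mathcal M$ is not dense in $\mathcal R$.*

For $m=1$, let $r_u$ and $r_z$ be the least $l\ge1$ for which $HA^{l-1}B\neq0$ and $HA^{l-1}\Sigma\ne0$, respectively, with $r_u=\infty$ if there is none. The theorem says that *$\mathcal M$ is dense in $\mathcal R$ if and only if $2\le r_u<r_z$.*

**Proof.** (a) If $\varrho\ge2$, two linear combinations of the outputs satisfy (I-2) with $r=1$ and $d=2$. If $\varrho=0$, choose $l$ and a row vector $b$ which annihilates $V_l$ but not $HA^lB$. Let $r\le l+1$ be least with $bHA^{r-1}B\ne0$. Then $r\ge2$, and $w=by$ satisfies (I-2) with $d=1$. In both cases, apply Theorem 2 after a linear change of output coordinates.

(b) We use the one step smoothing method of Fournier and Printems [15] and Debussche and Romito [16]. By (17), $y(t)-He^{At}x(0)\in V_{n-1}$. So we may assume that $x(0)=0$ and $V_{n-1}=\mathbb R^m$.

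Choose a basis adapted to $V_0\subset V_1\subset\cdots$, and let the $i$th basis vector first appear in $V_{l_i}$. Row $i$ of $HA^l\Sigma$ and of $HA^lB$ vanishes for $l<l_i$. The rows of $HA^l\Sigma$ with $l_i=l$ are independent. With $W_\epsilon=\operatorname{diag}(\epsilon^{l_i+1/2})$, we have, for every control,
$$y(t)=He^{A\epsilon}x(t-\epsilon)+W_\epsilon(G_\epsilon+\rho_\epsilon),\qquad|\rho_\epsilon|\le C\sqrt\epsilon .$$
Here $G_\epsilon$ is Gaussian and independent of $\mathcal F_{t-\epsilon}$. As $\epsilon\to0$, its covariance tends to the Gram matrix in $L^2(0,1)$ of the functions $s^{l_i}(HA^{l_i}\Sigma)_i/l_i!$, which is nonsingular.

Fix $t_0<t$ and an $\mathcal F_{t_0}$ measurable $\Xi$ with $|\Xi|\le1$. Put $\mu^u=E[\Xi;\,y^u(t)\in\cdot\,]$. Let $\gamma_\delta$ be the centered Gaussian density with covariance $W_\delta^2$. For small $\delta\le\epsilon\le t-t_0$,
$$\|(\gamma_\delta-\gamma_{\delta/2})*\mu^u\|_{L^1}\le C(\epsilon/\delta)^n\sqrt\epsilon+C(\delta/\epsilon)^{1/2}.$$
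The first term is the cost of deleting $\rho_\epsilon$, since translating $\gamma_\delta$ by $c$ changes it by at most $C|W_\delta^{-1}c|$ in $L^1$. After the deletion, the measure is a convolution with the density of $W_\epsilon G_\epsilon$. Convolving that density with $\gamma_\delta$ changes it by at most $C|W_\epsilon^{-1}W_\delta|$, which gives the second term.

Take $\epsilon=\delta^{1-\vartheta}$ with $\vartheta=1/(4n+2)$, and sum over $\delta,\delta/2,\dots$. It follows that $\mu^u$ has a density, and that
$$\|\mu^u-\gamma_\delta*\mu^u\|_{L^1}\le C\delta^{\vartheta/2}$$
uniformly in $u$. With (4), this shows that $u_i\to u$ implies $\mu^{u_i}\to\mu^u$ in $L^1$.

Now let $u_i\to u$, where $u_i$ is generated by $k_i$. Along a subsequence, $u_i(t)\to u(t)$ in mean for almost every $t$. Fix such a $t>0$, and let $\bar k$ be a weak* cluster point of $k_i(\cdot,t)$ in $L^\infty(\mathbb R^m)$. Then
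$$E\,\Xi u(t)=\lim_i\int k_i(\cdot,t)\,d\mu^{u_i}=\int\bar k\,d\mu^u=E\,\Xi\,\bar k(y^u(t)).$$
Both $u(t)$ and $y^u(t)$ are $\mathcal F_{t-}$ measurable, so $u(t)=\bar k(y^u(t))$.

Finally, consider the member of $\mathcal S$ which equals $a_0$ until $T/2$, and then takes one of two distinct values according to whether $y_1(T/2)$ exceeds its mean. For $t>T/2$, the conditional density of $y(t)$ is everywhere positive under either choice. So this control is not a function of $y(t)$.

(c) Here $H\Sigma=0$, $HB\ne0$, and $\dot y=h+HBu$ with $h=HAx$. Take two independent runs of the same control, and mark the second by a tilde. For a member of $\mathcal M$, the comparison theorem for scalar differential equations gives probability zero to the event
$$y(t_1)<\tilde y(t_1),\qquad h<\tilde h\ \text{ on }[t_1,t_2],\qquad y(t_2)>\tilde y(t_2). \tag{18}$$
This is an open set of pairs of paths. By (4), it has probability zero for every control in the closure of $\mathcal M$.

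Let $t_1=T/2$, and choose $a_1,a_2\in U$ with $\Delta=HB(a_1-a_2)>0$. Use $a_0$ until $t_1$. Afterwards use $a_1$ if $h(t_1)<0$, and $a_2$ otherwise. Since $h(t_1)=\dot y(t_1-)-HBa_0$, this control is in $\mathcal S$.

The function $He^{As}\Sigma$ vanishes at $s=0$ but not identically, so it and its derivative are linearly independent. Thus $(y(t_1),h(t_1))$ is a nondegenerate Gaussian vector. The support of $x(t_1)$ therefore contains two points with $y=\tilde y$, $h=-\Delta/4$ and $\tilde h=\Delta/4$.

The noise free trajectories from these points satisfy the last two conditions of (18) when $t_2$ is close to $t_1$. Those conditions persist for small noise and for nearby starting points in the support, including points with $y<\tilde y$. Hence (18) has positive probability. Q.E.D.

**Remark (the friction example).** For $\ddot w=u+z$ we have $r_u=2$ and $r_z=3$. The control $u=-\tanh\dot w$ is in $\mathcal R$, so Theorem 4(a) gives (1). With white noise in place of $z$ we have $r_z=2$. If the infimum were then zero, Gronwall's inequality and Theorem 4(b) would make $\dot w(t)$ a function of $w(t)$ under the friction law. This is impossible, since $(w(t),\dot w(t))$ has a density by Girsanov's theorem.

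**Remark (initial data).** The assumption on the initial jet in (I-2) cannot simply be dropped. In the system $\ddot w=u+z$, let $(w(0),\dot w(0))$ be uniform on the unit square and independent of $z$. Under any member of $\mathcal M$, the flow for a given path of $z$ preserves area. So the conditional law of $(w(t),\dot w(t))$ given $z$ is dominated by Lebesgue measure, and this bound passes to limits. The friction law belongs to $\mathcal R$ and strictly contracts area, so it cannot be approximated.
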